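\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\Ef}{\mathbf{E}_0^f}
\newcommand{\Qz}{\mathbf{Q}_0}
\newcommand{\Qae}{\mathbf{Q}_0^{\mathrm{ae}}}
\newcommand{\Pz}{\mathbf{P}_0}
\newcommand{\LCP}{\mathrm{LCP}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title[On Stone's Conjecture for the Second-Order Cone]{On Stone's Conjecture for the Second-Order Cone: Nested Cones, a Spectral Criterion, and Failure of the Almost-Everywhere Form from Dimension Four}
\author{Claude}
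\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stone conjectured in 1981 that fully semimonotone $\Qz$-matrices have nonnegative principal minors, and Miri and Effati have just proved it. Geometrically, their theorem says that generic uniqueness and solvability of the linear complementarity problem force its normal map to preserve orientation. On the orthant it does not matter whether solvability is assumed for every strictly feasible vector or only for almost every one.

We settle both forms of the statement for the second-order cone in $\R^n$, $n\ge3$, where they have different answers. The first form is true for all $n$. The almost-everywhere form is true for $n=3$ and false for every $n\ge4$: we give a copositive matrix of determinant $-1$ whose problem has exactly one solution for every vector outside a single hyperplane. The positive results come from a spectral characterization of all matrices with generic uniqueness. The counterexample extends to every symmetric cone having an irreducible factor other than a real semidefinite cone. On arbitrary symmetric cones we prove the first form under the additional assumption that the Jacobian determinant of the normal map vanishes on no open set.
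\end{abstract}

\maketitle

\section{Introduction}

Let $C\subset\R^n$ be a self-dual closed convex cone. Given $M\in\R^{n\times n}$ and $q\in\R^n$, the problem $\LCP(q,M)$ over $C$ is to find $x$ with
\[
  x\in C,\qquad y=Mx+q\in C,\qquad x^Ty=0 .
\]
The \emph{feasible} vectors $q$ form the cone $C-MC$, and its interior points are \emph{strictly feasible}. Let $\Pi$ be the Euclidean projection onto $C$, and let
\[
  F_M(\xi)=M\Pi(\xi)+\xi-\Pi(\xi)
\]
be the \emph{normal map} \cite{Robinson}. Through $\xi=x-y$, solutions correspond bijectively to the points with $F_M(\xi)=-q$. We use four classes, all relative to $C$:
\begin{itemize}
  \item $M\in\Ef$ (\emph{fully semimonotone}) if almost every $q$ has at most one solution;
  \item $M\in\Qz$ if every strictly feasible $q$ has a solution;
  \item $M\in\Qae$ if almost every feasible $q$ has a solution;
  \item $M\in\Pz$ if $\det F_M'\ge0$ almost everywhere.
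\end{itemize}
For $C=\R^n_+$ these are the familiar classes of \cite{CPS}. The values of $\det F_M'$ are then the principal minors of $M$. The solvable vectors form a closed set, so $\Qz=\Qae$. Finally, generic uniqueness is equivalent to semimonotonicity of all principal pivot transforms.\footnote{That the pivot condition gives generic uniqueness is due to Cottle and Stone \cite{CS}. Conversely, let $A$ be a minimal non-semimonotone principal submatrix of a pivot transform. The convex cone $\{u:Au<0\}$ meets the orthant but not its boundary. It therefore contains no line, so $A$ is invertible, and two full complementary cones overlap.}

Stone \cite{Stone} conjectured that $\Ef\cap\Qz\subseteq\Pz$ on the orthant. Murthy and Parthasarathy \cite{MP} verified this for $n\le4$. Cao \cite{Cao} reached $n\le6$ by reducing a minimal negative minor to a signed cycle and testing it against feasible vectors with one negative entry. Miri and Effati \cite{ME} then proved the conjecture for all $n$, by showing that strongly degenerate complementary cones of dimension $n-1$ lie on the boundary of the feasible cone.

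These proofs work with a finite list of polyhedral cones. Over a curved cone no such list exists, and the solvable vectors need not form a closed set. Stone's statement then splits into two questions.

\medskip
\noindent\textbf{Exact form.} \emph{Is $\Ef\cap\Qz\subseteq\Pz$?}

\noindent\textbf{Almost-everywhere form.} \emph{Is $\Ef\cap\Qae\subseteq\Pz$?}
\medskip

We answer both for the second-order cone
\[
  \Lor^n=\{x\in\R^n:x_1\ge0,\ x^TJx\ge0\},\qquad J=\diag(1,-1,\dots,-1),\qquad n\ge3 .
\]
The closest earlier work on this cone is by Yang and Yuan \cite{YY}, who characterized the matrices having exactly one solution for \emph{every} $q$. The use of the pencil $M-sJ$, and of the nested images of the cone under it, comes from that theory; see also \cite{ZY}. In their setting $F_M$ is a homeomorphism, so its orientation is not in question. Under generic uniqueness the nesting needs a different proof, and multiple eigenvalues with eigenvectors on the boundary of the cone become possible. They turn out to be the source of the counterexamples.

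\subsection{Main Results}

In the first four theorems the cone is $\Lor^n$ with $n\ge3$. We begin by determining the class $\Ef$.

\begin{theorem}[Spectral Criterion]\label{thm:criterion}
A matrix $M$ belongs to $\Ef$ if and only if
\begin{enumerate}
  \item[(i)] $x^TMx\ge0$ for all $x\in\partial\Lor^n$;
  \item[(ii)] $JM$ has a largest real eigenvalue $\tau\ge0$, and no eigenvalue in $(0,\tau)$;
  \item[(iii)] $v^T(M-sJ)^{-1}v\ge0$ for all $v\in\partial\Lor^n$ and $0<s<\tau$.
\end{enumerate}
If $M$ is invertible, \textup{(iii)} may be replaced by $v^TM^{-1}v\ge0$ for all $v\in\partial\Lor^n$.
\end{theorem}

The next result plays the part that the signed-cycle form of \cite{Cao} plays on the orthant.

\begin{theorem}[Parity Rule and Normal Form]\label{thm:parity}
Let $M\in\Ef$, and let $m$ be the algebraic multiplicity of $\tau$. Then $M\notin\Pz$ if and only if $\tau>0$ and $m$ is even. If $\tau>0$ and $m\ge2$, then
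\[
  M=\tau J+N,\qquad N+N^T\succeq0,\qquad Na=N^Ta=0\quad\text{for some }a\in\Lor^n\setminus\{0\}.
\]
In that case every $q$ is strictly feasible, and some $q$ with $a^Tq=0$ has no solution.
\end{theorem}

There is also a Jordan-algebraic \emph{$\mathbf P$-property} \cite{GST}. On $\Lor^n$, a matrix $A$ has it if the conditions
\[
  c\in\partial\Lor^n\setminus\{0\},\quad x=\lambda_1c+\lambda_2Jc,\quad Ax=\mu_1c+\mu_2Jc,\quad \lambda_1\mu_1\le0,\quad\lambda_2\mu_2\le0
\]
imply $x=0$. We obtain Stone's conclusion in this sense as well.

\begin{theorem}[Stone's Conjecture for the Second-Order Cone]\label{thm:stone}
If $M\in\Ef\cap\Qz$, then $M\in\Pz$, and $M+\varepsilon I$ has the $\mathbf P$-property for every $\varepsilon>0$.
\end{theorem}

One hyperplane of exceptions is enough to destroy this conclusion. Take orthonormal coordinates $x=(r,z_1,z_2,\zeta,t)$, with $\zeta\in\R^{n-4}$, in which
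\[
  \Lor^n=\{x:\ r,t\ge0,\ 2rt\ge z_1^2+z_2^2+\|\zeta\|^2\},
\]
and write $q=(q_r,q_1,q_2,\eta,q_t)$ accordingly.

\begin{theorem}[A Counterexample to the Almost-Everywhere Form]\label{thm:counter}
For $n\ge4$, the matrix
\begin{equation}\label{eq:example}
  M=\begin{pmatrix}
  0&1&0&0&1\\
  -1&-1&0&0&0\\
  0&0&-1&0&0\\
  0&0&0&I_{n-4}&0\\
  1&0&0&0&0
  \end{pmatrix}
\end{equation}
is copositive on $\Lor^n$ and has determinant $-1$. For every $q$ with $q_t\ne0$, the problem $\LCP(q,M)$ has exactly one solution. At that solution $\det F_M'$, whenever it exists, has the sign of $q_t$.
\end{theorem}

The principal submatrix of \eqref{eq:example} on $r,t$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the shortest signed cycle of \cite{Cao}. On the orthant this cycle leaves two open quadrants of feasible vectors unsolved. Here the curved direction $z_1$ supplies the missing solutions, and the direction $z_2$ reverses the orientation across $q_t=0$.

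\begin{corollary}[Range of the Almost-Everywhere Form]\label{cor:range}
On $\Lor^n$, $n\ge3$, the inclusion $\Ef\cap\Qae\subseteq\Pz$ holds if and only if $n=3$. It fails on every symmetric cone having an irreducible factor that is not isomorphic to a cone of real positive semidefinite matrices. In particular, it fails for complex Hermitian matrices of every order at least two.
\end{corollary}

For the exact form on general symmetric cones we have a partial result.

\begin{theorem}[Nondegenerate Maps on Symmetric Cones]\label{thm:nondeg}
Let $C$ be a symmetric cone and $M\in\Ef\cap\Qz$. If $\det F_M'$ vanishes on no nonempty open set, then $M\in\Pz$. For irreducible $C$, this hypothesis holds as soon as there is a face of each rank on whose span the compression of $M$ is invertible.
\end{theorem}

\section{Preliminaries and Reduction to a Matrix Pencil}

Write $\Lor=\Lor^n$ and $[x,y]=x^TJy$. From here through Section~\ref{sec:elim}, the symbol $\perp$ refers to this form. A nonzero vector is \emph{null} if $[x,x]=0$. For nonzero $x,y\in\Lor$ we have $[x,y]\ge0$, with equality only if $x$ and $y$ are parallel null vectors.

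Put $B=JM$ and $p=Jq$. The adjoint of $B$ for the form is $B^\sharp=JM^T$. With $w=Jy$, the problem becomes
\[
  x,w\in\Lor,\qquad w=Bx+p,\qquad[x,w]=0 .
\]
Thus $x=0$ is a solution exactly when $p\in\Lor$. A nonzero $x\in\Lor$ is a solution exactly when
\begin{equation}\label{eq:pencil}
  p=(s-B)x\quad\text{for some }s\ge0,\qquad\text{with }x\in\partial\Lor\text{ if }s>0 .
\end{equation}
We call $s$ the \emph{parameter} of the solution. For real $s$ outside the spectrum of $B$, set
\[
  R_s=(s-B)^{-1},\qquad C_s=(s-B)\Lor,\qquad h_p(s)=[R_sp,R_sp],\qquad g(s,x)=[x,R_sx].
\]
Each $C_s$ is a pointed closed convex cone with nonempty interior, and
\begin{equation}\label{eq:hprime}
  h_p'(s)=-2g(s,R_sp).
\end{equation}
Let $\chi(s)=\det(s-B)$. A \emph{gap} is a component of $\{s>0:\chi(s)\ne0\}$.

\begin{lemma}[The Jacobian]\label{lem:jac}
The determinant of $F_M'$ equals $1$ on $-\inte\Lor$, and equals $\det M=-\chi(0)$ on $\inte\Lor$. Every point outside $\pm\Lor$ has the form $x-sJx$ with $x\in\partial\Lor\setminus\{0\}$ and $s>0$. If $\chi(s)\neq0$, the determinant there has the sign of $\chi(s)g(s,x)$.
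\end{lemma}

\begin{proof}
The first assertion follows from $\det(M-sJ)=-\chi(s)$. At $x-sJx$, the derivative of $\Pi$ has eigenvalue $1$ on $x$, eigenvalue $0$ on $v=Jx$, and eigenvalue $1/(1+s)$ on the Euclidean complement $T$ of these two vectors. Also $J=-I$ on $T$. So $F_M'$ fixes $v$, sends $x$ to $(M-sJ)x$ modulo $v$, and acts as $(M-sJ)/(1+s)$ on $T$. Its determinant is therefore a positive multiple of
\[
  v^T\adj(M-sJ)\,v=-\chi(s)\,v^T(M-sJ)^{-1}v=\chi(s)g(s,x).\qedhere
\]
\end{proof}

Call a solution \emph{regular} in the following three cases: $x=0$ and $p\in\inte\Lor$; $x\in\inte\Lor$ and $B$ is invertible; the parameter $s$ lies in a gap and $g(s,x)\ne0$. Call $p$ \emph{generic} if all its solutions are regular.

\begin{lemma}[Generic Vectors]\label{lem:generic}
A regular solution persists under small changes of $p$, and almost every $p$ is generic. Suppose that $g\ge0$ on $I\times\partial\Lor$ for a gap $I$. Then for generic $p$ the curve $s\mapsto R_sp$, $s\in I$, meets $\partial\Lor$ at most once, and only to leave $\Lor$. The cones $C_s$ shrink as $s$ increases in $I$. If $g\le0$, the same holds with the direction of $s$ reversed.
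\end{lemma}

\begin{proof}
On $I\times(\partial\Lor\setminus\{0\})$, the map $(s,x)\mapsto(s-B)x$ has derivative
\[
  (\dot s,\dot x)\mapsto(s-B)(\dot sR_sx+\dot x),\qquad \dot x\in x^\perp .
\]
This is invertible exactly when $g(s,x)\ne0$, which gives persistence in the third case. The other two cases are clear. By Sard's theorem the critical values have measure zero. Every other irregular solution has $p$ in $\partial\Lor$, in $-B\,\partial\Lor$, or in the range of one of finitely many singular matrices $s-B$.

If $g\ge0$ and $p$ is generic, then $h_p'<0$ at every meeting point, by \eqref{eq:hprime}. This proves the statement about the curve. For $s'<s$ it follows that almost every point of $C_s$ lies in $C_{s'}$, and hence $C_s\subseteq C_{s'}$.
\end{proof}

Condition (i) of Theorem~\ref{thm:criterion} says that $B$ is \emph{cross-positive} on $\Lor$. Parts (1) and (2) of the next lemma are standard facts about such matrices, taken from \cite{SW} and \cite{SV} respectively.

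\begin{lemma}[Cross-Positive Matrices]\label{lem:cross}
Suppose that $[x,Bx]\ge0$ on $\partial\Lor$.
\begin{enumerate}
  \item There is $\gamma\in\R$ with $[x,Bx]\ge\gamma[x,x]$ for all $x\in\R^n$.
  \item We have $e^{tB}\Lor\subseteq\Lor$ for $t\ge0$. The largest real part $\tau$ of an eigenvalue is itself an eigenvalue, and there are nonzero $a,\ell\in\Lor$ with $Ba=\tau a$ and $B^\sharp\ell=\tau\ell$.
  \item For $s>\tau$ we have $R_s\Lor\subseteq\Lor$, so $g(s,\cdot)\ge0$ on $\Lor$.
  \item We have $\tau\ge\gamma$. If $\tau>\gamma$, then $\tau$ is algebraically simple.
  \item For a null vector $x$, $Bx=\lambda x$ if and only if $B^\sharp x=(2\gamma-\lambda)x$.
  \item If $p\ne0$ and $h_p\equiv0$, then $p$ is a null eigenvector of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(3) Use $R_s=\int_0^\infty e^{-st}e^{tB}\,dt$.

(4) By (1), the function $e^{-2\gamma t}[e^{tB}x,e^{tB}x]$ is nondecreasing in $t$. Taking $x\in\inte\Lor$ and $t\to\infty$ gives $\tau\ge\gamma$. Suppose $\tau>\gamma$ and let $x$ lie in the generalized eigenspace of $\tau$. The function tends to $0$ as $t\to-\infty$, so $[x,x]\ge0$. A subspace on which the form is nonnegative has dimension at most one.

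(5) Either equation makes the positive semidefinite form $[y,By]-\gamma[y,y]$ vanish at $x$. Hence $(B+B^\sharp-2\gamma)x=0$.

(6) We have $[p,p]=\lim_{s\to\infty}s^2h_p(s)=0$, so we may assume $p\in\partial\Lor$. For $s>\tau$,
\[
  0=h_p(s)=\int_0^\infty\!\!\int_0^\infty e^{-s(t+t')}[e^{tB}p,e^{t'B}p]\,dt\,dt' .
\]
The integrand is nonnegative, so every $e^{tB}p$ is parallel to $p$.
\end{proof}

With $\ell$ as in (2), equation \eqref{eq:pencil} gives
\begin{equation}\label{eq:side}
  [\ell,p]=(s-\tau)[\ell,x].
\end{equation}

\section{Nested Cones, Rigidity at an Eigenvalue, and the Spectral Criterion}

\begin{lemma}[Nesting]\label{lem:nest}
Let $M\in\Ef$. Then $[x,Bx]\ge0$ on $\partial\Lor$, and $\tau\ge0$. For every gap $I$, either $g\ge0$ or $g\le0$ throughout $I\times\partial\Lor$.
\end{lemma}

\begin{proof}
By persistence, no $p$ has two regular solutions. Suppose that $[x,Bx]<0$ for some $x\in\partial\Lor$. For large $s$, the vector $p=(s-B)x$ lies in $\inte\Lor$, and $g(s,x)=s^{-2}[x,Bx]+O(s^{-3})\ne0$. Then $0$ and $x$ are both regular solutions, which is impossible. So Lemma~\ref{lem:cross} applies. If $\tau<0$, every $p\in\inte\Lor$ has the two solutions $0$ and $R_0p$. Hence $\tau\ge0$.

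\emph{Local step.} Let $s_0\in I$, and let $x_0\in\partial\Lor\setminus\{0\}$ not be an eigenvector. We show that $g$ does not take both signs near $(s_0,x_0)$.

The vector $p_0=(s_0-B)x_0$ is not an eigenvector either, so the rational function $h_{p_0}$ is nonzero by Lemma~\ref{lem:cross}(6). Choose a small $\delta>0$ such that $h_{p_0}(s_0+\delta)\ne0$ and $R_sp_0$ has positive first coordinate for $|s-s_0|\le\delta$. For $p$ near $p_0$, each zero of $h_p$ in this interval gives a solution. If $p$ is also generic, there is at most one such zero and it is simple. At that zero $h_p'$ has the sign of $h_{p_0}(s_0+\delta)$.

Any $(s,x)$ near $(s_0,x_0)$ with $g(s,x)\ne0$ can be moved slightly so that $(s-B)x$ is generic. By \eqref{eq:hprime}, the sign of $g$ is thus the same at all such points.

\emph{Global step.} The function $g$ is analytic on the connected manifold $I\times(\partial\Lor\setminus\{0\})$. We may assume that it is not identically zero, so that it is nonzero on a dense set and $B$ is not scalar. Let $V$ be the span of the null eigenvectors of $B$. By the local step, $g$ has one weak sign on each component of $I\times(\partial\Lor\setminus V)$.

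By Lemma~\ref{lem:cross}(5), the eigenvalues of two nonparallel null eigenvectors add up to $2\gamma$. Since $n\ge3$, the equality $V=\R^n$ would force $B=\gamma I$. So $V$ is a proper subspace, and $\partial\Lor\setminus V$ is dense in $\partial\Lor$.

If $\dim V\le n-2$, then $\partial\Lor\setminus V$ is connected and we are done. If $\dim V=n-1$, then $V$ meets $\inte\Lor$ and is invariant under $B$ and $B^\sharp$. The reflection that is $I$ on $V$ and $-I$ on $V^\perp$ then commutes with $B$ and preserves $g$. It exchanges the two components of $\partial\Lor\setminus V$, so their signs agree.
\end{proof}

\begin{lemma}[Rigidity at an Eigenvalue]\label{lem:rigid}
Let $\lambda$ be a real eigenvalue of $B$. Suppose that $C'\subseteq C_s\subseteq C''$ for all $s$ close to $\lambda$ on one side, where $C'$ has nonempty interior and $C''$ is a pointed closed convex cone. Then $B=\lambda I$.
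\end{lemma}

\begin{proof}
Expand $G(s)=R_s^TJR_s=(s-\lambda)^{-j}(H+O(s-\lambda))$ with $H\ne0$. Let $H_0=\pm H$ be the limit of $|s-\lambda|^jG(s)$ from the given side. As a quadratic form, $H_0$ is nonnegative on $C'$, so it is positive at some $p$. Every vector at which it is positive lies in $C''\cup-C''$. If $H_0k=0$ with $k\ne0$, the line $p+\R k$ avoids the origin and lies in $C''\cup-C''$. It then lies in one of these two cones, contradicting pointedness. So $H$ is invertible.

Let $\nu$ be the multiplicity of $\lambda$. From $\det G=\det J/\chi^2$ we get $nj=2\nu$, so $j\in\{1,2\}$. If $j=1$, then both $H$ and $-H$ have the signature of $J$, which is impossible for $n\ge3$. Thus $j=2$, $\nu=n$, and $D=B-\lambda$ is nilpotent.

Put $u=1/(s-\lambda)$. The matrix
\[
  (s-\lambda)^2G(s)=(I-uD)^{-T}J(I-uD)^{-1}
\]
is a polynomial in $u$ that stays bounded as $|u|\to\infty$. So it equals $J$ for all $u$. This gives $[Dx,Dx]=0$ and $[x,Dx]=0$ for all $x$. By the first identity $D$ has rank at most one. By the second, $JD$ is skew-symmetric and so has even rank. Hence $D=0$.
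\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
With $v=Jx$ we have $v^T(M-sJ)^{-1}v=-g(s,x)$. So (iii) says that $g\le0$ on $(0,\tau)\times\partial\Lor$.

\medskip
\noindent\textbf{Part 1: sufficiency.}
Assume (i)--(iii), and let $p$ be generic with $[\ell,p]\ne0$. Suppose $[\ell,p]>0$. By \eqref{eq:side}, every nonzero solution has parameter greater than $\tau$, and by Lemmas~\ref{lem:generic} and~\ref{lem:cross}(3) there is at most one. If $0$ is a solution, then $R_sp\in\inte\Lor$ for large $s$. The curve $R_sp$ then never leaves $\Lor$, so there is no other solution.

Suppose $[\ell,p]<0$. Then $0$ is not a solution, all parameters lie in $[0,\tau)$, and at most one of them is positive. A solution with parameter $0$ is regular, so it equals $R_0p$ and lies in $\inte\Lor$. In that case the curve starts inside $\Lor$ and cannot enter it later. Again there is at most one solution.

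\medskip
\noindent\textbf{Part 2: necessity.}
Let $M\in\Ef$. Lemma~\ref{lem:nest} gives (i) and $\tau\ge0$. If $\tau=0$ or $B$ is scalar, nothing remains to be proved, so assume neither.

On each gap $I\subseteq(0,\tau)$ the cones $C_s$ are nested. They are not all equal, by Lemma~\ref{lem:rigid} at the right endpoint. Call the endpoint toward which they grow the \emph{outer end} of $I$, and the other one its \emph{inner end}. We need two facts.

\emph{Fact A: cones from different gaps in $(0,\tau)$ have disjoint interiors.}
If $p$ belongs to some but not all of the cones $C_s$, $s\in I$, then it has a solution with parameter in $I$. If the inner end is an eigenvalue, the convex set $\bigcap_{s\in I}C_s$ has measure zero by Lemma~\ref{lem:rigid}. Otherwise the inner end is $0$, and the points of this intersection have a solution with parameter $0$. An overlap would therefore give two solutions on a set of positive measure.

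\emph{Fact B: the outer end $\lambda$ of $I$ is an eigenvalue with an eigenvector $b\in\Lor$.}
If $\lambda$ is not an eigenvalue, then $\lambda=0$, the inner end is an eigenvalue, and $C_s\subseteq C_0$ for $s\in I$. Almost every $p\in C_s$ then has one solution with parameter in $I$ and another with parameter $0$. So $\lambda$ is an eigenvalue. Fix $s\in I$ and choose $p\in C_s$ such that $R_{s'}p$ has a pole at $s'=\lambda$. These vectors lie in $\Lor$ for $s'$ between $s$ and $\lambda$, and their limiting direction is the required $b$.

We claim that every outer end equals $\tau$. This leaves only the gap $(0,\tau)$, with $g\le0$ on it, and so proves (ii) and (iii).

Suppose that $I$ has outer end $\lambda<\tau$. If $b\in\inte\Lor$, then $b-\varepsilon a\in\Lor$ for small $\varepsilon>0$, while $e^{tB}(b-\varepsilon a)\notin\Lor$ for large $t$. So $b$ is null. Normalize $[a,b]=1$. By Lemma~\ref{lem:cross}(5), $B^\sharp b=(2\gamma-\lambda)b$, and pairing with $a$ gives $2\gamma-\lambda=\tau$. Thus $\tau>\gamma$, so $\tau$ is simple, and we may take $\ell=b$. Let $I_1$ be the gap with right endpoint $\tau$.

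\emph{Case 2a: $a\in\inte\Lor$.}
Near $\tau$ we have $R_sp=(s-\tau)^{-1}[b,p]\,a+O(1)$. So each $p$ with $[b,p]<0$ lies in $C_s$ for all $s$ slightly below $\tau$. No pointed closed cone contains all these vectors, so $\tau$ is the outer end of $I_1$, and $I\ne I_1$. But the cones of $I$ lie in $\{[b,p]\le0\}$ by \eqref{eq:side}. This contradicts Fact~A.

\emph{Case 2b: $a$ is null.}
Now $B^\sharp a=\lambda a$. The subspace $W=\{a,b\}^\perp$ is $B$-invariant, and the form is negative definite on it. Writing $p=[b,p]a+[a,p]b+p_W$, we obtain
\[
  h_p(s)=\frac{2[a,p][b,p]}{(s-\tau)(s-\lambda)}+[R_sp_W,R_sp_W].
\]
If $\lambda$ were an eigenvalue of $B$ on $W$, then $h_p(s)\to-\infty$ as $s\to\lambda$ for almost every $p$. That is impossible at an outer end. So the last term is bounded near $\lambda$. It is also bounded near $\tau$, because $\tau$ is simple.

Hence each $p$ with $[b,p]<0<[a,p]$ lies in $C_s$ both for $s$ slightly below $\tau$ and for $s$ slightly above $\lambda$. This open wedge contains a line. So $\tau$ is the outer end of $I_1$, and $\lambda$ is the outer end of the gap just above $\lambda$. These two gaps are therefore different, and their cones overlap. This again contradicts Fact~A.

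\medskip
\noindent\textbf{Part 3: invertible $M$.}
Here (ii) gives $\tau>0$, so (iii) implies the condition on $M^{-1}$ by continuity. Conversely, that condition makes $B^{-1}$ cross-positive. By (ii) its largest real eigenvalue is $1/\tau$, so $(s^{-1}-B^{-1})^{-1}$ maps $\Lor$ into itself for $0<s<\tau$. The identity
\[
  -R_s=s^{-2}(s^{-1}-B^{-1})^{-1}-s^{-1}I
\]
then gives $g\le0$ on $(0,\tau)\times\partial\Lor$.
\end{proof}

\section{Elimination of Multiple Eigenvalues}\label{sec:elim}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
On $(\tau,\infty)$ we have $\chi>0$ and $g\ge0$. On $(0,\tau)$ we have $g\le0$, and $\chi$ has the sign $(-1)^m$. If $\tau=0$ or $m$ is odd, Lemma~\ref{lem:jac} gives $M\in\Pz$.

Let $\tau>0$ and let $m$ be even. If $B$ is scalar, then $\det M=-\tau^n<0$. Otherwise the cones $C_s$ are not constant on $(0,\tau)$, by Lemma~\ref{lem:rigid}, so $g<0$ somewhere. In both cases $M\notin\Pz$.

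Now let $\tau>0$ and $m\ge2$. Lemma~\ref{lem:cross}(4) gives $\tau=\gamma$, so $N=M-\tau J$ satisfies $N+N^T\succeq0$. Such a matrix has $\ker N=\ker N^T$. Therefore
\begin{equation}\label{eq:U}
  U:=\ker(B-\tau)=\ker(B^\sharp-\tau),
\end{equation}
and $a\in U$. This is the normal form.

Suppose that $\Lor-B\Lor\ne\R^n$. By separation there is a nonzero $y\in\Lor$ with $-B^\sharp y\in\Lor$. Then $0\le[a,-B^\sharp y]=-\tau[a,y]$, so $y$ is parallel to $a$. But then $-B^\sharp y=-\tau y\notin\Lor$. Hence every vector is strictly feasible.

Finally, let $p\in a^\perp$ be solvable; the condition $p\in a^\perp$ means $a^Tq=0$. If $0$ is a solution, then $p\in\Lor\cap a^\perp\subseteq\R a$. For a nonzero solution, \eqref{eq:side} with $\ell=a$ gives $s=\tau$ or $x\in\R a$. Thus
\[
  p\in\R a\cup(\tau-B)\Lor .
\]
The convex cone $(\tau-B)\Lor$ lies in $a^\perp$. If it were all of $a^\perp$, we would have $U=\R a$ and $\Lor+\R a=\R^n$. Then $a\in\inte\Lor$, so $a$ would lie outside the range $a^\perp$ of $\tau-B$, and $m$ would be $1$. So $(\tau-B)\Lor$ lies in a half-space of $a^\perp$. Since $\dim a^\perp\ge2$, some $p\in a^\perp$ has no solution.
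\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stone}]
By Theorem~\ref{thm:parity}, either $\tau=0$ or $m=1$. In both cases $M\in\Pz$.

Suppose that $M+\varepsilon I$ lacks the $\mathbf P$-property. Then there is a nonzero $x=\lambda_1c+\lambda_2Jc$ with $Mx=\mu_1c+\mu_2Jc$, where $\lambda_i\mu_i<0$ whenever $\lambda_i\ne0$. If one $\lambda_i$ vanishes, this contradicts Theorem~\ref{thm:criterion}(i). If $\lambda_1\lambda_2>0$, we may assume that $x$ and $-Bx$ lie in $\inte\Lor$. This contradicts $[\ell,Bx]=\tau[\ell,x]\ge0$.

So we may assume $\lambda_1>0>\lambda_2$. The vectors $x_1=\lambda_1c$ and $x_2=-\lambda_2Jc$ are nonparallel null vectors of $\Lor$. With $s_1=\mu_2/\lambda_1>0$ and $s_2=\mu_1/\lambda_2>0$ we have
\[
  p:=(s_1-B)x_1=(s_2-B)x_2 .
\]

\emph{Case 1: $s_1$ and $s_2$ lie in the same gap.}
Then $s_1\ne s_2$, and $p$ lies on the boundaries of both $C_{s_1}$ and $C_{s_2}$. By nesting it lies on $\partial C_s$ for every $s$ between them, so $h_p\equiv0$. By Lemma~\ref{lem:cross}(6), $p$ is an eigenvector. Then $x_1$ and $x_2$ are both parallel to $p$, a contradiction.

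\emph{Case 2: $(s_1-\tau)(s_2-\tau)\le0$.}
Here $\tau>0$, so $\tau$ is simple and $[\ell,a]>0$. By \eqref{eq:side}, both products $(s_i-\tau)[\ell,x_i]$ vanish. If $s_1=s_2=\tau$, then $x_1-x_2\in\R a$, although $[x_1-x_2,x_1-x_2]<0$. So we may assume $s_1\ne\tau$. Then $x_1$ is parallel to $\ell$, so $[\ell,x_2]>0$ and $s_2=\tau$.

By Lemma~\ref{lem:cross}(5), $Bx_1=\lambda x_1$ for some real $\lambda$. Since $x_1$ is not parallel to $a$, we have $\lambda\neq\tau$, and hence $\lambda\le0$ by Theorem~\ref{thm:criterion}(ii). Solving $(\tau-B)x_2=(s_1-\lambda)x_1$ gives
\[
  x_2=\frac{s_1-\lambda}{\tau-\lambda}\,x_1+\theta a ,
\]
and pairing with $\ell$ shows that $\theta>0$. A positive combination of two nonparallel vectors of $\Lor$ is not null. This is again a contradiction.
\end{proof}

\section{The Counterexample and Other Symmetric Cones}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
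In the chosen coordinates,
\[
  Jx=(t,-z_1,-z_2,-\zeta,r),\qquad Bx=(r,\ z_1+r,\ z_2,\ -\zeta,\ t+z_1).
\]
So $\chi(s)=(s-1)^4(s+1)^{n-4}$. The submatrix of $M$ on $r,z_1,t$ has determinant $1$, so $\det M=-1$. Copositivity follows from $x^TMx=[x,x]+2\|\zeta\|^2$.

The equation $Mx+q=sJx$ reads
\begin{gather*}
  (s-1)r=q_t,\qquad (s-1)z_1=r-q_1,\qquad (s-1)z_2=-q_2,\\
  (s+1)\zeta=-\eta,\qquad (s-1)t=z_1+q_r .
\end{gather*}
Let $q_t\ne0$. A nonzero solution must have $r>0$, so $s-1$ has the sign of $q_t$. For each such $s$ the equations determine $x$. Using $q_tz_1=r(r-q_1)$, we find
\[
  (s-1)^2(2rt-z_1^2)=2r(r-q_1)+2q_rq_t-(r-q_1)^2=r^2+2q_rq_t-q_1^2 .
\]
Hence $(s-1)^2[x,x]=\Phi(s)$, where
\[
  \Phi(s)=\frac{q_t^2}{(s-1)^2}+2q_rq_t-q_1^2-q_2^2-\Bigl(\frac{s-1}{s+1}\Bigr)^2\|\eta\|^2 .
\]
By \eqref{eq:pencil}, this $x$ is a solution exactly when $s>0$ and $\Phi(s)=0$, or $s=0$ and $\Phi(0)\ge0$.
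\begin{itemize}
  \item Let $q_t>0$. On $(1,\infty)$ we have $\Phi'<0$, and $\Phi$ decreases from $+\infty$ to $[q,q]$. If $[q,q]\ge0$, then $q\in\Lor$ and the only solution is $0$. Otherwise $q\notin\Lor$ and $\Phi$ has exactly one zero.
  \item Let $q_t<0$, so that $0$ is not a solution. On $[0,1)$ we have $\Phi'>0$, and $\Phi$ tends to $+\infty$. If $\Phi(0)\ge0$, the only solution has $s=0$. Otherwise $\Phi$ has exactly one zero.
\end{itemize}
At a zero of $\Phi$, equation \eqref{eq:hprime} shows that $g$ has the sign of $-\Phi'$, which is the sign of $q_t$. Since $\chi>0$ there, Lemma~\ref{lem:jac} gives the last assertion for solutions with positive parameter. For the other solutions the determinant, when it exists, is $1$ if $q_t>0$ and $\det M=-1$ if $q_t<0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Theorem~\ref{thm:counter} covers $\Lor^n$ for $n\ge4$.

\medskip
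\noindent\textbf{Part 1: $n=3$.}
Let $M\in\Ef\setminus\Pz$. By Theorem~\ref{thm:parity}, we have $\tau>0$ and $m=2$, every vector is feasible, and \eqref{eq:U} holds. If $\dim U=1$, then $R_s$ has a double pole at $\tau$, with leading coefficient $\kappa\,a[a,\cdot\,]$ for some $\kappa\ne0$. For $x\in\partial\Lor$ with $[a,x]\neq0$, the function $g(s,x)$ then has the same strict sign on both sides of $\tau$. This contradicts Lemma~\ref{lem:cross}(3) and Theorem~\ref{thm:criterion}(iii).

So $\dim U=m=2$, and $U$ is complementary to the range $U^\perp$ of $B-\tau$. The form is therefore nondegenerate on $U$. Since $a\in U\cap\Lor$, the plane $U$ contains a second, nonparallel vector $a'\in\Lor$. By \eqref{eq:side}, every solvable $p$ satisfies $[a,p][a',p]\ge0$. So a nonempty open set of feasible vectors is unsolvable, and $M\notin\Qae$.

\medskip
\noindent\textbf{Part 2: other symmetric cones.}
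We use the classification and the Peirce decomposition from \cite{FK}. Under our hypothesis, the Jordan algebra $V$ of $C$ has an idempotent of rank two with the following property. In its decomposition $V=V_1\oplus V_{1/2}\oplus V_0$, the cone $C\cap V_1$ is a second-order cone of dimension at least $4$. Define $Lx=Mx_1\in V_1$, with $M$ as in \eqref{eq:example}. Let $\Omega_0$ be the interior of $C\cap V_0$ in $V_0$. Almost every feasible $q$ has $q_0\in\Omega_0$.

For such $q$, the Frobenius transformation of \cite[\S VI.3]{FK} gives a linear automorphism $T$ of $C$ that fixes $V_1$ pointwise and satisfies
\[
  q=T(q'+q_0),\qquad q'=q_1-\sigma\in V_1 .
\]
Both $T$ and $\sigma$ depend only on $(q_{1/2},q_0)$, and they do so continuously. For Hermitian matrices this is block Gaussian elimination, and $q'$ is the Schur complement.

Put $x'=T^*x$. Then $x'_1=x_1$ and $Lx+q=T(Mx'_1+q'+q_0)$. Orthogonality to $q_0\in\Omega_0$ forces $x'\in V_1$. So the solution pairs are exactly
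\[
  x=(T^*)^{-1}x',\qquad y=T(y'+q_0),
\]
where $(x',y')$ is a solution pair of $\LCP(q',M)$. By Theorem~\ref{thm:counter}, $L\in\Ef\cap\Qae$.

These formulas define a continuous injection $\Psi:(x'-y',q_{1/2},q_0)\mapsto x-y$ on the connected open set $V_1\times V_{1/2}\times\Omega_0$. It is thus an open embedding of constant orientation. Moreover,
\[
  F_L\circ\Psi(\xi',q_{1/2},q_0)=\bigl(F_M(\xi')-\sigma,\ -q_{1/2},\ -q_0\bigr).
\]
The map $F_M$ is a local homeomorphism of degree $+1$ on one open set and of degree $-1$ on another. So the same is true of $F_L$, which is smooth on a dense open set. Hence $L\notin\Pz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
The map $F=F_M$ is continuous and semialgebraic. By hypothesis, the open set $D$ on which it is smooth with invertible derivative is dense. Let $Z$ be the set of values with an infinite fiber. The nonisolated points of fibers lie outside $D$, so they form a set of dimension at most $n-1$. This set maps onto $Z$ with fibers of positive dimension, so $\dim Z\le n-2$. Consequently
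\[
  \Omega=\inte(MC-C)\setminus\overline Z
\]
is connected. Since $M\in\Qz$, the fibers over $\Omega$ are finite and nonempty.

Let $F(\xi)\in\Omega$. Since $\xi$ is isolated in its fiber, $F$ has a local degree there. The points of $D$ near $\xi$ map onto an open set of values near $F(\xi)$. Almost all of these values have just one preimage, because $M\in\Ef$. So the local degree is $\pm1$, and $F$ maps neighborhoods of $\xi$ to neighborhoods of $F(\xi)$. A second preimage of $F(\xi)$ would then give two solutions on an open set.

Thus $F$ maps $F^{-1}(\Omega)$ homeomorphically onto $\Omega$. The set $F^{-1}(\Omega)$ is therefore connected, and $F$ has constant orientation on it. It contains almost all of $D$, including points of $-\inte C$, where $F$ is the identity. Hence $M\in\Pz$.

For the last assertion, let $C$ be irreducible. The invertible elements of a given signature form a connected open set on which $\Pi$ is analytic. Take $x$ in the relative interior of a face and $y$ in the relative interior of the complementary face. As $s\to\infty$, the derivative $\Pi'(x-sy)$ tends to the orthogonal projection onto the span of the first face. So $\det F'(x-sy)$ tends to the determinant of the compression of $M$. If that determinant is nonzero, then $\det F'$ vanishes on no open set of this signature.
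\end{proof}

\begin{remark}[The Barrier at Higher Rank]
The proof of Theorem~\ref{thm:criterion} uses the fact that a single scalar $s$ describes complementarity on $\Lor^n$. No such parameter is available for products of several cones or for semidefinite cones of order at least three. Two questions are therefore not settled here. The first is whether the exact form holds on all symmetric cones without the nondegeneracy assumption of Theorem~\ref{thm:nondeg}. The second is whether the almost-everywhere form holds for real semidefinite cones of order at least three, and for nonpolyhedral products of real semidefinite cones. The example \eqref{eq:example} needs two curved directions inside one face of rank two, and these cones offer only one.
\end{remark}

\end{document}
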